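# Swap Dynamics and the Core in Symmetric Graphical One-Sided Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical one-sided market each player receives one item and cares about who holds the items adjacent to it. Massand and Simon showed that, for symmetric player graphs, mutually beneficial swaps always lead to a 2-stable allocation. With uniform valuation and degree at most two, $O(n^2)$ swaps suffice. They asked whether local linear programs extend this result to degree three, and conjectured that every symmetric market has a core stable allocation.

We answer both questions negatively. With uniform valuation, positive symmetric weights and degree at most three, there are initial allocations from which every improvement path has length $2^{\Omega(n)}$. Predicting where the swaps lead from a given allocation is PSPACE-complete, even when their order is irrelevant. We then give a symmetric market with four players in which every allocation is blocked by at most three of them. Deciding whether a symmetric market has a core stable allocation is $\Sigma_2^p$-complete. With uniform valuation and degree at most two, one always exists.

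## 1 Introduction

Exchange of indivisible items without money is well understood when each agent cares only about its own item. In the housing market of [Shapley and Scarf, 1974], stable allocations exist and are easy to compute. Moreover, every voluntary trade moves its participants up their preference lists, so trading ends quickly. These guarantees become delicate once agents also care about their neighbours, as they do when the items are houses, offices or seats.

[Massand and Simon, 2019] model such externalities by two graphs. An item graph says which items are adjacent, and a weighted player graph says how much each player gains from being next to another. For symmetric weights they give a potential function which increases with every mutually beneficial swap. Trade therefore ends in a 2-stable allocation, although computing one is PLS-complete at degree six. For uniform valuation and degree two they give a second potential with only $O(n^2)$ values.

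Their paper leaves two questions about symmetric markets. The first is whether the degree-two result extends to degree three through the local linear programs of [Poljak, 1995]. That technique replaces the weights by small integers while preserving improving moves, and it bounds local search for Max-Cut on cubic graphs by $O(n^2)$ steps. The second question concerns larger coalitions. They conjecture that a core stable allocation always exists and ask, should this fail, for the largest $c$ such that a $c$-stable allocation always exists.

Our main result is that swaps among players with at most three neighbours can carry out any polynomial-space computation (Theorem 1). In particular, no potential with polynomially many values exists at degree three. The result concerns allocations reachable from a given one. It does not determine the complexity of finding an arbitrary 2-stable allocation at degree three.

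We also refute the conjecture and show that the largest $c$ is two (Theorem 2). Under uniform valuation, three is exactly the degree at which the core can be empty (Theorem 3). Without a degree bound, deciding whether the core is non-empty is $\Sigma_2^p$-complete (Theorem 4).

The closest work is [Ishizuka, 2023], which adds exchange costs, possibly negative, to the model. With such costs, it gives a market without a 6-stable allocation and proves PLS-completeness at degree five. Without costs, it shows that checking $c$-stability is coNP-complete when $c$ is part of the input. Our constructions use no costs. Potential arguments for symmetric peer effects appear in [Bodine-Baron et al., 2011], and the uniform valuation case is studied as seat arrangement in [Bodlaender et al., 2020]. Symmetry is known not to ensure coalitional stability in additive hedonic games [Aziz et al., 2011] or in coordination games [Apt et al., 2017], and core existence in additive hedonic games is $\Sigma_2^p$-complete [Woeginger, 2013]. In those games a coalition is not confined to the positions its members hold.

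Long improvement paths have mostly been studied for unilateral moves. For Max-Cut they can be unavoidable at degree four [Monien and Tscheuschner, 2010; Michel and Scott, 2024], and by Poljak's theorem not at degree three. If edges may carry arbitrary payoff tables, local search is PLS-complete at degree three [Dumrauf and Monien, 2013]. All paths can then be exponential at degree two with five values per variable, or at degree three with two values [Heimann et al., 2026a; 2026b].

A market with uniform valuation is more restrictive in three ways. An edge pays either its weight or nothing. Every move needs a partner who also gains strictly. Finally, a player may trade for any item, so it has no private set of strategies. We meet these restrictions by letting many disjoint copies of one network trade with each other. This develops the two-copy reduction of Massand and Simon, and dispenses with the extra edge at each player that joins their copies.

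## 2 The Model

An instance of the *graphical matching problem* is a tuple $M=(G,H,(v_i)_{i\in N})$. The *player graph* $G$ has a set $N$ of $n$ players as vertices and edge weights $w_{i,j}$, taken to be zero on non-edges. All our instances are *symmetric*, meaning $w_{i,j}=w_{j,i}$. The *item graph* $H$ is a simple undirected graph on a set $A$ of $n$ items, and $v_i:A\to\mathbb R_{\ge0}$ is the valuation of player $i$. The instance has *uniform valuation* if all values $v_i(a)$ are equal, in which case we take them to be zero. Its *degree* is the maximum degree of $G$.

An *allocation* is a bijection $\pi:N\to A$. Two players are *connected* in $\pi$ if their items are adjacent in $H$. The utility of player $i$ is
$$u_i(\pi)=v_i(\pi(i))+\sum_{j\text{ connected to }i}w_{i,j}.$$

A non-empty set of players is a *blocking coalition* if its members can redistribute their items, everyone else staying put, so that each member changes item and strictly gains. An allocation is *$c$-stable* if no coalition of at most $c$ players blocks it, and *core stable* if no coalition does. An *improvement path* is a maximal sequence of allocations in which each step is a swap by a blocking pair.

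**Example 1.** Let $H$ consist of a path $a-b-c$ and an isolated item $d$. The players are two couples, with $w_{1,2}=w_{3,4}=3$ and no other edges. Everyone values privacy in the same way:
$$v_i(b)=0,\qquad v_i(a)=v_i(c)=2,\qquad v_i(d)=4.$$
Every allocation is blocked. By symmetry we may assume that player 1 holds $b$.

- Suppose player 2 holds $d$. Then players 2 and 3 swap, and their utilities rise from $(4,2)$ to $(5,4)$.
- Otherwise we may assume that players 2, 3, 4 hold $a,c,d$ respectively. Then players 1, 3, 4 move to $d,b,c$ respectively, and their utilities rise from $(3,2,4)$ to $(4,3,5)$.

**Example 2.** Keep the same item graph and take uniform valuation. Let $w_{1,2}=w_{3,4}=1$ and give the other four pairs weight $-2$. In every allocation, each player's utility is exactly 4 less than in Example 1. The blocking coalitions are therefore the same.

## 3 Swap Dynamics in Symmetric Neighbourhood

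The *outcome problem* asks, given an instance, an allocation $\pi$, a player $i$ and an item $a$, whether some improvement path from $\pi$ ends with $i$ holding $a$.

**Theorem 1.** *Consider symmetric instances with uniform valuation, positive integer weights written in binary, a planar player graph of degree at most three, and an item graph whose degree is at most a suitable absolute constant.*

1. *For infinitely many $n$ there are such an instance, with $n$ players and $O(n)$-bit weights, and an allocation from which every improvement path has length $2^{\Omega(n)}$.*
2. *The outcome problem for these instances is PSPACE-complete. It remains hard when all improvement paths from $\pi$ end in the same allocation.*

The first bound is optimal up to the constant in the exponent. A blocking swap increases the total weight of the edges whose ends are connected. So this set of edges never repeats, and a path has at most $2^{3n/2}$ allocations.

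The proof passes through a model with unilateral moves. A *network* is a simple graph $K=(V,E)$ in which each node $v$ has a finite set $Q_v$ of states. Each edge $e=uv$ has a positive integer weight $w_e$ and a relation $\rho_{uv}\subseteq Q_u\times Q_v$. A *configuration* $x$ gives a state to every node, and *satisfies* $uv$ if $(x_u,x_v)\in\rho_{uv}$. The payoff $p_v(x)$ is the total weight of the satisfied edges at $v$. An *equality edge* has $Q_u=Q_v$ and is satisfied exactly when $x_u=x_v$.

A *move* changes the state of one node and strictly increases its payoff. A sequence $x^0,\dots,x^T$ is a *forced run* if each $x^k$ with $k\ge1$ results from the only move available at $x^{k-1}$, and no move is available at $x^T$.

We call a forced run *admissible* if $K$ has maximum degree at most three and no cycle of length less than five, and we are given a set $F$ of equality edges such that:

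- **(A1)** $F$ is a union of vertex-disjoint stars with designated centres, and no two centres have a common neighbour in $K$.
- **(A2)** For every $k$, every node $v$ and every edge $e$ at $v$, we have $p_v(x^k)\ge w_e$, unless $e\in F$ and $v$ is its centre.

**Lemma 1.** *For every $d$ there is a constant $q$ with the following property. Suppose we are given a network $K$ with at most $2^d$ states per node, together with the set $F$ and the first configuration of an admissible forced run $x^0,\dots,x^T$. Then we can construct in polynomial time a symmetric instance with uniform valuation, and an allocation $\pi^0$, such that:*

- *the player graph consists of $q$ disjoint copies of the weighted graph $K$, and the item graph has degree at most $3\cdot4^d$;*
- *all improvement paths from $\pi^0$ have $qT/2$ steps and end in the same allocation;*
- *in that allocation, a designated copy of each node $v$ holds an item whose name encodes $x_v^T$.*

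*Proof sketch.* The copies are indexed by a vector space over $\mathbb F_2$, and a move adds a vector to the name of the mover's item. Adding a vector twice has no effect, so the copies fall into pairs that want each other's items. Conditions (A1) and (A2) exclude all other trades. ∎

Now fix an alphabet $\Sigma$ with a blank symbol $\square$, and a rule $\theta:\Sigma^3\to\Sigma$. For $\sigma\in\Sigma^s$ define $\Theta(\sigma)\in\Sigma^s$ by $\Theta(\sigma)_i=\theta(\sigma_{i-1},\sigma_i,\sigma_{i+1})$, where $\sigma_0=\sigma_{s+1}=\square$.

**Lemma 2.** *Given $\sigma\in\Sigma^s$ and $m\ge1$, we can construct in time polynomial in $s+m$ a planar network, a set $F$, and the first configuration of an admissible forced run of length at least $2^m$. The network has $O(s+m)$ nodes, $O(1)$ states per node and weights of $O(m+\log s)$ bits. A designated node ends in the state $(0,\square,\Theta^{2^m}(\sigma)_1)$.*

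*Proof sketch.* A violated edge, the token, travels round a circuit and applies $\Theta$ on every lap. The token normally passes to a lighter edge, so it must regain weight to complete a lap. It does so by decrementing a binary counter, whose digits are stored on additional edges of geometrically increasing weight. ∎

Both lemmas are proved in full in the Appendix.

*Proof of Theorem 1.* For part 1, apply Lemma 2 with $s=1$ and then Lemma 1. The resulting instance has $O(m)$ players, and every improvement path from $\pi^0$ has at least $2^m$ steps.

For part 2, a path can be guessed one swap at a time, so the problem lies in NPSPACE $=$ PSPACE. For hardness, fix a deterministic one-tape machine that decides a PSPACE-complete language using only cells $1,\dots,s$, where $s$ is polynomial in the input length. We may assume that it halts on cell 1 after erasing that cell.

Write its configurations as words in $\Sigma^s$, recording the state in the scanned cell. One step is then a map $\Theta$ of the above form, with halting configurations as fixed points. Choose $m=O(s)$ with $2^m\ge|\Sigma|^s$. For the initial configuration $\sigma$, the symbol $\Theta^{2^m}(\sigma)_1$ is one particular symbol exactly when the input is accepted. By the two lemmas, this determines whether a designated player ends with a designated item. ∎

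**Corollary 1.** *For symmetric instances with uniform valuation and degree at most three, computing any 2-stable allocation reachable by blocking swaps from a given allocation is PSPACE-hard. On some of these instances, every function that increases with each blocking swap takes $2^{\Omega(n)}$ values.*

The second statement rules out local linear programs, since they would produce a potential with polynomially many values.

## 4 Core Stability in Symmetric Neighbourhood

**Theorem 2.** *The largest $c$ for which every symmetric instance has a $c$-stable allocation is two. There are four-player symmetric instances without a 3-stable allocation in each of the following classes:*

1. *degree one, equal positive weights, and a valuation shared by all players;*
2. *degree three, weights of both signs, and uniform valuation.*

*Proof.* Every symmetric instance has a 2-stable allocation [Massand and Simon, 2019, Theorem 1]. Examples 1 and 2 give the rest. ∎

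The degree in the second class cannot be lowered.

**Theorem 3.** *In a symmetric instance with uniform valuation and degree at most two, every sequence of deviations by blocking coalitions is finite. Hence a core stable allocation exists.*

*Proof.* Call an edge *good* if its weight is positive and its ends are connected, or its weight is negative and they are not. Up to a constant, a player's utility is the sum of $|w_e|$ over its good edges.

Consider a deviation by a blocking coalition. Let $W$ be the largest absolute weight of an edge whose status changes. Suppose an edge of absolute weight $W$ ceases to be good. One of its ends belongs to the coalition. That player loses $W$ and gains at most $W$ on its other edge, a contradiction.

So all changes at absolute weight $W$ create good edges. List the numbers of good edges by decreasing absolute weight. This list increases lexicographically with every deviation. ∎

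**Theorem 4.** *Deciding whether a symmetric instance with rational data has a core stable allocation is $\Sigma_2^p$-complete. This holds for positive weights with arbitrary valuations, and also for arbitrary weights with uniform valuation.*

*Proof sketch.* We attach two-player switches to Example 1. They stabilise it only while all of the so-called active switches are off. The remaining switches encode an assignment $x$. A coalition can profitably turn active switches on exactly when a given formula $\psi(x,\cdot)$ is satisfiable. Valuations are then replaced by additional players whose positions are forced by degrees in the item graph. The full proof is in the Appendix. ∎

## 5 Conclusions

In symmetric markets with uniform valuation, two guarantees are lost between degree two and degree three. At degree two, swaps converge quickly and a core stable allocation exists. At degree three, swaps can simulate any polynomial-space computation and, with weights of both signs, the core can be empty.

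Two questions remain. A central planner may ignore the initial allocation, and we do not know whether it can find some 2-stable allocation in polynomial time at degree three. Also, our markets with an empty core use either non-uniform valuations or negative weights. We do not know whether the core can be empty when both are excluded.

## Appendix

### Proof of Lemma 1

**The market.** Identify each $Q_v$ with a subset of $\Gamma=\mathbb F_2^d$, using one identification throughout each star of $F$.

Choose a colouring $\chi:V\to\{1,\dots,37\}$ in which two distinct nodes at distance at most two have the same colour exactly when they lie in the same star. This can be done greedily, because a star has at most four nodes and each node has at most nine others within distance two. Since $K$ has no triangles, the ends of an edge have the same colour exactly when the edge is in $F$.

Let $\Omega=\Gamma^{37}$ and $q=|\Omega|$. For $\alpha\in\Gamma$, write $\alpha e_v$ for the element of $\Omega$ with $\alpha$ in coordinate $\chi(v)$ and zero elsewhere.

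For each $v\in V$ and $h\in\Omega$ there are a player $(v,h)$ and an item $[v,h]$. For each edge $uv\in E$:

- the players $(u,h)$ and $(v,h)$ are joined with weight $w_{uv}$;
- the items $[u,a]$ and $[v,a']$ are adjacent exactly when $a+a'=\alpha e_u+\beta e_v$ for some $(\alpha,\beta)\in\rho_{uv}$.

There are no other edges, so the item graph has degree at most $3|\Gamma|^2$. For $\alpha\in Q_u$ and $\beta\in\Gamma$,
$$[u,h+\alpha e_u]\text{ is adjacent to }[v,h+\beta e_v]\iff(\alpha,\beta)\in\rho_{uv}.\tag{1}$$
Indeed, if the colours differ, then $\alpha e_u+\beta e_v$ determines $(\alpha,\beta)$. Otherwise $uv\in F$, and both sides say that $\alpha=\beta$.

The *range* of player $(v,h)$ is the set of items $[v,h+\beta e_v]$ with $\beta\in\Gamma$.

**The invariant.** Let $v_k$ be the node that moves in step $k$ of the run, and put
$$\delta_k=(x^{k-1}_{v_k}+x^k_{v_k})\,e_{v_k}\ne0.$$
Let $\pi^0$ give $[v,h+x_v^0e_v]$ to $(v,h)$. This is a bijection.

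We show that every allocation reachable from $\pi^0$ is described by a function $t:\Omega\to\{0,\dots,T\}$. Player $(v,h)$ holds $[v,h+x_v^{t(h)}e_v]$, and
$$t(h)\ge k\ \Longrightarrow\ t(h+\delta_k)\ge k\qquad(h\in\Omega,\ 1\le k\le T).\tag{2}$$
This holds for $\pi^0$ with $t\equiv0$. Consider any allocation of this form. By (1), the utility of $(v,h)$ is $p_v(x^{t(h)})$.

**Claim 1.** *In a blocking pair, both players receive items in their ranges.*

*Proof.* Suppose that $(v,h)$ receives an item $[z,a]$ outside its range. Its partner is a copy of $z$.

First suppose the partner is a neighbour of $(v,h)$ in the player graph. The swap does not affect their common edge. No other edge of $(v,h)$ pays afterwards, since $K$ has no triangles. So $(v,h)$ does not gain. We may therefore assume that all neighbours of $(v,h)$ keep their items.

Next suppose $[z,a]$ is adjacent to the items of two neighbours $(u,h)$ and $(u',h)$. Then $z=v$, since $K$ has no 4-cycle. The vector $a+h$ is supported on the coordinates in
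$$\{\chi(u),\chi(v)\}\cap\{\chi(u'),\chi(v)\}.$$
This set is $\{\chi(v)\}$: if $\chi(u)=\chi(u')$, then $u$ and $u'$ are leaves of one star, whose centre must be $v$. So $[z,a]$ lies in the range of $(v,h)$, contrary to assumption.

Thus $(v,h)$ gains while being paid on a single edge $uv$. By (A2), $uv\in F$ and $v$ is a centre. The node $z$ is a neighbour of $u$. Also $z\ne v$, because the only item $[v,\cdot]$ adjacent to the item of $(u,h)$ lies in the range of $(v,h)$.

The partner therefore also receives an item outside its range. By the same argument, $z$ is a centre. The centres $v$ and $z$ have the common neighbour $u$, contradicting (A1). ∎

**Claim 2.** *The blocking pairs are exactly the pairs $\{(v_k,h),(v_k,h+\delta_k)\}$ with $t(h)=t(h+\delta_k)=k-1$.*

*Proof.* Swapping such a pair performs step $k$ in both copies, so both players gain.

Conversely, by Claim 1 a blocking pair has the form $(v,h),(v,h')$ with $h\ne h'$. By (1), each of the two makes a move in its own copy of the network, since a value outside $Q_v$ would pay nothing. As the run is forced, these moves are steps $k=t(h)+1$ and $k'=t(h')+1$. Assume $k\le k'$.

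Let $[v,a]$ be the item that $(v,h')$ hands over, and define $h_l=a+x_v^le_v$ for $0\le l\le T$. Then $h_{k'-1}=h'$ and $h_k=h$. Moreover, $h_{l-1}=h_l+\delta_l$ if $v_l=v$, and $h_{l-1}=h_l$ otherwise. By (2), the inequality $t(h_l)\ge l$ therefore implies $t(h_{l-1})\ge l$.

Descending from $l=k'-1$, we obtain $t(h_l)\ge l$ for every $l<k'$. If $k<k'$, this gives $t(h)\ge k$, which is false. Hence $k=k'$ and $h'=h_{k-1}=h+\delta_k$. ∎

A swap as in Claim 2 raises $t(h)$ and $t(h+\delta_k)$ to $k$, so it preserves the invariant.

Suppose $t\not\equiv T$, and choose $h$ with $t(h)=k-1$ minimal. Then $t(h+\delta_k)=k-1$, since a larger value would give $t(h)\ge k$ by (2). So a blocking pair exists. Every improvement path therefore ends with $t\equiv T$. It has $qT/2$ steps, because each swap raises $\sum_h t(h)$ by two. At the end, $(v,0)$ holds $[v,x_v^Te_v]$. ∎

### Proof of Lemma 2

**Components.** Most edges of the network are directed *wires*. The state of a node determines a value *received* on each incoming wire and a value *sent* on each outgoing wire. A wire is satisfied when its tail sends the value that its head receives. We use the following nodes, where $p,y,y'$ are bits and $\ell,c,r$ are symbols.

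| Node | State | Receives | Sends |
|---|---|---|---|
| relay with function $f$ | $z$ | $z$ | $f(z)$ |
| gate | $p$ | $p$ | $p$ |
| split | $(y,y')$ | $(y,y')$ | $y$ and $y'$ on two wires |
| merge | $(y,y')$ | $y$ and $y'$ on two wires | $y\oplus y'$ |
| reader | $(p,\ell,c)$ | $(p,\ell)$ | $(p,c)$ |
| writer | $(p,\ell,c,r)$ | $(p,r)$ | $(p,c)$ |
| stop | $0$ | $0$ | $0$ |

There are three other kinds of edge.

- Every relay, and the stop, has an *anchor*. This is an edge to a new leaf with a single state, and it is always satisfied.
- Gates come in pairs joined by a *bank edge*, which is satisfied when their bits differ.
- A *cell* with rule $\theta$ is a reader and a writer joined by a *lock*, in the manner of a two-phase latch. States $(p,\ell,c)$ and $(p',\ell',c',r')$ satisfy the lock when
$$p=p'\text{ and }(\ell,c)=(\ell',c'),\qquad\text{or}\qquad p\ne p'\text{ and }c=\theta(\ell',c',r').$$

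We call the bit $p$ of a reader or writer its *phase*.

**The circuit.** There are $s$ tape cells, with readers $R_i$, writers $W_i$, alphabet $\Sigma$ and rule $\theta$. They are linked by
$$Z_1\to R_1\to\cdots\to R_s\to W_s\to\cdots\to W_1\to R'_1,$$
where $Z_1$ and $R_1'$ belong to the counter.

The counter is a chain of alternating switches, a device also used in [Dohrau et al., 2017]. It has levels $j=1,\dots,m$. Level $j$ contains a cell $(R'_j,W'_j)$, a split $Y_j$, a merge $Z_j$, and gates $C_j,P_j$ joined by a bank edge. The cell has alphabet $\{0,1\}^2$ with blank $00$. Its rule ignores the first and third arguments and maps
$$00\mapsto10\mapsto11\mapsto01\mapsto00.$$
The links at level $j$ are
$$R'_j\to W'_j\to Y_j,\qquad Y_j\to C_j\to Z_j,\qquad Y_j\to R'_{j+1},\qquad Z_{j+1}\to P_j\to Z_j.$$
The route through $C_j$ uses the first output of $Y_j$ and the first input of $Z_j$. Both $R'_{m+1}$ and $Z_{m+1}$ denote a single stop node.

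Each link is a path of four wires through three relays. The states of a relay are all values of the format sent to it. Every relay has the identity function, except for the middle relays of the links below. Here $\square$ is the blank of the receiving cell.

| Link | Function of the middle relay |
|---|---|
| $R_s\to W_s$, $\ W_1\to R'_1$, $\ R'_j\to W'_j$ | $(p,c)\mapsto(p,\square)$ |
| $W'_j\to Y_j$ | $(p,c)\mapsto c$ |
| $Y_j\to R'_{j+1}$ for $j<m$ | $p\mapsto(p,\square)$ |
| $Z_1\to R_1$ | $p\mapsto(1-p,\square)$ |

Every node has degree at most three. Locks and bank edges form a matching, so each cycle contains a whole link and at least one further edge. Thus no cycle has length less than five.

For planarity, ignore the relays and anchors and draw the cycle
$$R_1,\dots,R_s,W_s,\dots,W_1,\ R'_1,W'_1,Y_1,\dots,R'_m,W'_m,Y_m,\ \text{stop},\ P_m,Z_m,\dots,P_1,Z_1.$$
The locks, and the nodes $C_j$ with their edges to $Y_j,P_j,Z_j$, fit inside it without crossings.

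**Weights.** The bank edge at level $j$ has weight $b_j=2^{j+2}(s+5)-20$. Thus
$$b_1=8s+20,\qquad b_{j+1}=2b_j+20.$$
A node has *drop* $\Delta$ if each incoming wire is heavier than each outgoing wire by exactly $\Delta$. We require drop $1+b_j$ at $P_j$, drop $1-b_j$ at $C_j$, and drop 1 at every other node on a wire except the stop.

Give the wire entering $R'_j$ weight $5b_m-12(j-1)$, and make the wire leaving $Z_j$ heavier than this by $b_j-17$. The drops determine all other wire weights. They are consistent for the following reasons.

- The route from $R'_j$ through $C_j$ to $Z_j$ has 17 nodes. It raises the weight by $b_j-17$.
- For $j<m$, the other route has 12 nodes before $R'_{j+1}$ and 8 nodes after $Z_{j+1}$. It raises the weight by $(b_{j+1}-17)-20-b_j=b_j-17$.
- There are $8s+3=b_1-17$ nodes strictly between $Z_1$ and $R'_1$ along the tape.

Since $12m\le b_m$, all wire weights lie in $[4b_m,7b_m]$. Locks and anchors have weight $8b_m$.

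**The first configuration.** All bits are zero and all symbols in counter cells are $00$. The tape has
$$R_i=(0,\sigma_{i-1},\sigma_i),\qquad W_i=(0,\sigma_{i-1},\sigma_i,\sigma_{i+1}).$$
Each relay holds the value sent to it, except that the last relay of $Z_1\to R_1$ holds $(0,\square)$. The violated edges are the wire entering that relay and all the bank edges.

**The run is forced.** We maintain that all locks and anchors are satisfied and that exactly one wire, the *token*, is violated.

A node not incident with the token has no move. Its only possible violated edge is a bank edge, and repairing that would break two wires.

The tail of the token has no move either. Initially it is a relay, and any change would break its heavier incoming wire. Later it is the node that has just moved. That move was the only one available, so the node is now at a best response.

It remains to consider the head, any move of which must repair the token.

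- A relay, split or gate has exactly one state that does so.
- A merge has two such states. Changing both bits merely exchanges one incoming wire for another of equal weight. So only the bit of the violated wire can change.
- A reader or writer cannot afford to break its lock. Suppose the token brings a new phase. If the two phases of the cell were equal, the reader has exactly one state that repairs the token and keeps the lock. If they were different, the same holds for the writer.
- The stop cannot move.

The following facts now hold by simultaneous induction along the run.

1. The head's candidate change alters exactly one sent value, so the token advances by one wire. On the link into a split, the symbol changes in exactly one bit. On every other link, the phase or bit is complemented.
2. The token visits the reader and the writer of each cell alternately, starting with the reader. Each visit to the reader applies the rule of the cell once.
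3. By the rule of the counter cell, the token leaves $Y_j$ towards $C_j$ on odd visits and towards $R'_{j+1}$ on even visits.
4. The token can return from level $j+1$ only through $P_j$, and it must pass $Z_j$ before it enters $R'_j$ again. Hence it visits $C_j$ and $P_j$ alternately, starting with $C_j$.

By the last fact, $C_j$ always repairs its bank edge and $P_j$ always breaks it. Given the drops, every candidate change therefore gains exactly 1 and is a move.

The token goes beyond level $j$ on every second visit to that level. So it reaches the wire into the stop during its $2^m$-th visit to level 1, and the run ends there. By then it has crossed the tape $2^m$ times.

Suppose that before a crossing the writers hold the triples $(c_{i-1},c_i,c_{i+1})$ of a word $c$, and let $c'=\Theta(c)$. The reader $R_i$ obtains $c'_i$ from its lock and $c'_{i-1}$ from its incoming wire. The writer $W_i$ then obtains both of these from its lock, and $c'_{i+1}$ from its incoming wire. Each crossing thus applies $\Theta$ once, and $R_1$ ends in the state $(0,\square,\Theta^{2^m}(\sigma)_1)$.

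**The run is admissible.** Let $F$ consist of the two wires at each gate, with the gates as centres. These are equality edges on $\{0,1\}$. The neighbours of a gate are its bank partner and two relays, and none of these is adjacent to any other gate. This gives (A1).

For (A2), a node with a lock or an anchor always has a satisfied edge of maximum weight. A split or merge always has two satisfied wires, of total weight at least $8b_m$. A gate always has a satisfied wire, which outweighs its bank edge. ∎

### Proof of Theorem 4

Membership in $\Sigma_2^p$ follows from the definition of core stability. For hardness, let $\psi(x,y)$ be a CNF formula with $k\ge1$ clauses, each having at most three literals on distinct variables. Deciding whether $\psi(x,\cdot)$ is unsatisfiable for some $x$ is $\Sigma_2^p$-complete [Stockmeyer, 1976].

**Positive weights.** A *switch* $s$ is a group of two players, an owner and an assistant, with two items $s^0,s^1$. It is *on* when the owner holds $s^1$ and *off* when the owner holds $s^0$.

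There is a *passive* switch for each $x$-variable. There are *active* switches for each clause, for each literal on a $y$-variable, and for one additional *master*. Let $r$ be the number of active switches. One more group is a copy of Example 1, with weights and valuations multiplied by $r$.

Each player values items outside its group at zero, and items inside it at a sufficiently large $L$ plus an offset. The non-zero offsets are:

- the scaled valuations of Example 1;
- $1$ for $s^0$, for the assistant of an active switch $s$;
- $-(6k-2)$ for $s^1$, for the owner of the master $s$;
- $-6$ for $s^1$, for the owner of a clause $s$.

Call a $y$-literal *true* if its switch is on, and read the values of the $x$-variables from the passive switches. We add the following edges, naming each owner by its switch.

| Edge | Weight | Connected exactly when |
|---|---|---|
| master and a clause | $6$ | both are on |
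| a clause and the switch of one of its literals | $2$ | the clause is on and the literal is true |
| complementary $y$-literals | $2k$ | they are not both on |
| player 1 and an active switch | $1$ | player 1 holds $b$ and the switch is off |

At most one edge joins any two groups, so the last column defines the item graph between groups.

If some players hold items outside their groups, they block by all returning. If no one does, members of a blocking coalition must stay in their groups. We therefore consider only allocations within groups.

Each participant in a deviation from Example 1 now gains at least $r$, apart from the bonus that player 1 loses on leaving $b$. That bonus is the number of active switches that are off. So in a core stable allocation player 1 holds $b$, player 2 holds $a$ or $c$, and all active switches are off.

Consider any allocation of this kind, and let $x$ be the assignment it encodes. Player 2 has its maximum utility and will not move. Given this, player 1 cannot exceed its present utility $L+4r$ by moving. Players 3 and 4 cannot swap, since the holder of $d$ would lose. Passive switches cannot change, since their assistants are indifferent.

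A blocking coalition thus turns on a non-empty set $X$ of active switches. Their assistants gain. The gains of their owners are
$$\begin{aligned}
\text{master:}\quad&6\cdot\#\{\text{clauses in }X\}-6k+1,\\
\text{clause:}\quad&6\cdot[\text{master}\in X]+2\cdot\#\{\text{its true literals}\}-7,\\
\text{literal:}\quad&2\cdot\#\{\text{clauses in }X\text{ containing it}\}-1-2k\cdot[\text{its complement}\in X].
\end{aligned}$$

A literal gains exactly when $X$ contains one of its clauses but not its complement. A clause gains exactly when $X$ contains the master and the clause has a true literal. The master gains exactly when $X$ contains every clause.

Hence a blocking set $X$ contains all clauses, and a consistent set of $y$-literals that together with $x$ satisfies them. Conversely, a satisfying assignment $y$ gives a blocking set: take the master, all clauses, and the true $y$-literals that occur in $\psi$. So a core stable allocation exists exactly when $\psi(x,\cdot)$ is unsatisfiable for some $x$.

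**Uniform valuation.** We transform any symmetric instance $M$ with items $a_1,\dots,a_n$ into one with uniform valuation, preserving the existence of a core stable allocation.

The original players and items form one class. For $1\le j\le n$, add a class $B_j$ with $s_j=2(j+1)n$ players and as many items. These items form a clique and are all adjacent to $a_j$. Also add a class $B_0$ with $s_0=2(n+2)n$ players and as many items, each adjacent to exactly the original items.

Original players keep their weights to each other. An original player $i$ has weight $v_i(a_j)/s_j$ to every player of $B_j$, for $j\ge1$. Call these weights *light*, and choose $L'$ greater than twice the sum of their absolute values.

All remaining pairs are *heavy*. A heavy pair has weight $L'$ if it lies inside some $B_j$ with $j\ge1$, or joins an original player to a player of $B_0$. Otherwise it has weight $-L'$.

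A player is *settled* if it is connected to all its positive heavy partners and to none of its negative ones. By the choice of $L'$, a player strictly prefers any allocation in which it is settled to any in which it is not. If everyone holds an item of their own class, everyone is settled. Conversely, a settled player holds an item of its own class, as a comparison of degrees shows.

| Class | Degree of its items | Players connected to a settled member |
|---|---|---|
| $B_0$ | $n$ | exactly $n$ |
| $B_j$, $j\ge1$ | $s_j$ | between $s_j-1$ and $s_j-1+n$ |
| original | at least $s_0$ | at least $s_0$ |

It follows that players outside their classes block by all returning. It also follows that, when everyone is in their own class, members of a blocking coalition stay in their classes.

In such allocations, the utility of each original player is its utility in $M$ plus a constant. Permuting items within a class $B_j$ changes no utility. Hence such an allocation is blocked exactly when its restriction to the original players is blocked in $M$. ∎
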